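# A Smoothed Analysis of Optimization over Graphs of Convex and Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization problem over a Graph of Convex Sets (GCS) asks for a subgraph and for one point at each of its vertices. Such problems are NP-hard already for paths in acyclic graphs. We study what remains of this hardness when the points have fixed dimension and the data are randomly perturbed.

Our first result covers every graph problem whose admissible subgraphs have bounded treewidth, such as paths, tours, and trees. Each cost and constraint may be the sum of a Lipschitz convex function and a smooth nonconvex one. After perturbing the linear costs and the constraint offsets, we reduce the problem to a discrete one with polynomially many points per vertex. The solution is optimal and feasible within $\varepsilon$. With high probability, the reduction takes time polynomial in the problem size, the bounds on the data, the inverse noise level, and $\log(1/\varepsilon)$. In particular, such mixed-integer nonlinear programs of bounded treewidth have smoothed polynomial complexity.

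Our second result perturbs only the geometry. In fixed dimension and in the real-number model, Euclidean shortest paths through any directed graph of possibly overlapping polyhedra have smoothed polynomial complexity, again with dependence on $\log(1/\varepsilon)$. In unbounded dimension, they remain hard even to approximate.

**Keywords:** Graphs of convex sets · Smoothed analysis · Mixed-integer nonlinear optimization · Branch and bound · Euclidean shortest paths

## 1 Introduction

In a Graph of Convex Sets (GCS), each vertex carries a continuous variable, and convex costs and constraints act on the variables of the selected vertices and edges. Marcucci [17] observed that every optimization problem over a weighted graph has a GCS version, and gave a single mixed-integer convex formulation for all of them. Large instances are solved in his experiments, although even the Shortest-Path Problem (SPP) in an acyclic GCS is NP-hard [19, Section 3]. This raises the following question:

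> *On a typical instance, how much difficulty do the continuous variables add to the discrete problem?*

In low dimension, the continuous variables can be replaced with a grid. Reaching accuracy $\varepsilon$ then costs a power of $1/\varepsilon$, whereas a convex program costs a power of $\log(1/\varepsilon)$. In the worst case this exponential difference is unavoidable. We show that it disappears in the smoothed model of Spielman and Teng [26], where an adversary chooses the instance and a small random perturbation is then applied.

Our first contribution is a reduction for all graph problems whose admissible subgraphs have bounded treewidth. These include all five problem classes treated in [17, Section 6]. The graph itself is arbitrary, and the dimension of the vertex variables is fixed. Convexity is not required: each cost and constraint may be a Lipschitz convex function plus a smooth nonconvex one, with bounds that enter the running time polynomially.

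When the linear costs and constraint offsets are perturbed, the problem reduces with high probability to a discrete problem on a grid of polynomial size. The reduction takes time polynomial in $\log(1/\varepsilon)$, and its output is optimal and feasible within $\varepsilon$ (Theorem 2). Without constraints, the bound holds in expectation and has a converse: the continuous problem has smoothed polynomial complexity exactly when the discrete one is solvable in randomized polynomial time (Theorem 1 and Proposition 1). One consequence is a smoothed polynomial algorithm for mixed-integer nonlinear programs of bounded treewidth with such nonconvex constraints (Corollary 2).

The algorithm never identifies an active set and needs no constraint qualification for the perturbed constraints. It rests on two facts. First, after the perturbation, the near-optimal solutions occupy a constant expected number of grid cells at every scale, however many variables there are. Second, bounded treewidth lets us divide the error of a convex relaxation by any polynomial factor in polynomial time.

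Our second contribution concerns motion planning, the main application of GCS [18]. There the cost is the length of a curve, and it is more natural to perturb only the sets. We give a smoothed polynomial algorithm, in fixed dimension and in the real-number model, for shortest curves through any directed graph of polyhedra (Theorem 3). The polyhedra may overlap in any way, and no separation or fatness is assumed. Before the perturbation, this problem contains the Euclidean SPP in three-dimensional polyhedral domains, which is NP-hard [6]. We also show that the dimension must be restricted (Proposition 2).

### 1.1 Related works

#### 1.1.1 Smoothed analysis

Beier and Vöcking [3] proved that a binary linear problem has smoothed polynomial complexity exactly when it has a randomized pseudopolynomial algorithm. This was extended to integer programs in [24] and to expected running times in [23]. Like the isolation lemma [21], these analyses separate the best solutions from the others by a margin. Combined with a grid, that idea can identify the optimal subgraph of a convex GCS with random edge weights. It does not handle nonconvex continuous variables, for which no margin exists, or noise that acts only on the geometry.

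For continuous problems, smoothed bounds are known for low-rank quasi-concave minimization [15] and for local methods [8]. Counting near-optimal solutions to bound a branch-and-bound tree is the approach of [10] for random binary programs.

#### 1.1.2 Global optimization and treewidth

Bienstock and Muñoz [4] approximate mixed-integer polynomial programs of treewidth $\omega$ by linear programs whose size grows as $\varepsilon^{-\omega-1}\log(1/\varepsilon)$. They also show that a polylogarithmic dependence on $1/\varepsilon$ would imply P = NP. We obtain this dependence after a perturbation. The worst-case role of treewidth in box-constrained quadratic programming is studied in [9].

The accumulation of boxes around a minimizer in spatial branch and bound is called the cluster problem [11]. Near a nondegenerate minimizer, it is avoided by second-order bounds with a small enough constant [28]. We show that such bounds are computable in polynomial time under bounded treewidth, and that they control the whole search tree. Our construction uses the convex quadratic correction of [1], barycentric spanners [2], and Vavasis's idea of adapting a grid to the shape of the feasible set [27].

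#### 1.1.3 Euclidean shortest paths

In three dimensions, computing polynomially many bits of the length of a shortest path is NP-hard [6]. The scheme of [22] takes time polynomial in $1/\varepsilon$. The closest result to Theorem 3 is due to Sellen, Choi, and Yap [25], whose algorithm is polynomial in $\log(1/\varepsilon)$ and in the inverse relative gap between the two shortest paths. Our analysis requires no such gap.

### 1.2 Outline

Section 2 states the problem. Sections 3 and 4 prove the two facts above, and Section 5 combines them. Constraints are added in Section 6, and specific problems are discussed in Section 7. Section 8 treats motion planning and can be read independently. Section 9 concludes.

## 2 Problem statement

Let $G=(\mathcal V,\mathcal E)$ be a directed or undirected graph, and $\mathcal H$ a nonempty family of admissible subgraphs $H=(\mathcal W,\mathcal F)$. Each vertex has a variable $x_v\in[0,1]^d$. For a vertex or edge $a$, the vector $x_a$ collects the variables of its one or two vertices. We let $n=|\mathcal V|+|\mathcal E|$ and write $\|\cdot\|$ for the Euclidean norm.

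**Definition 1 (Regular function).** For $L\ge1$, a function $f$ on a cube is *$L$-regular* if $|f|\le L$, $f$ is $L$-Lipschitz in the $\infty$-norm, and $f+L\|\cdot\|^2$ is convex.

Lipschitz convex functions and twice continuously differentiable functions are regular for some $L$. So are sums and maxima of regular functions.

Our base problem is to minimize, over $H\in\mathcal H$ and $x\in[0,1]^{d|\mathcal W|}$, the cost

$$
F(H,x)=\sum_{a\in\mathcal W\cup\mathcal F}\big(f_a(x_a)+c_a\big)+\sum_{v\in\mathcal W}\bar c_v^\top x_v, \tag{1}
$$

where the functions $f_a$ are $L$-regular. Constraints are postponed to Section 6.

**Definition 2 (Perturbed vector).** For $\phi\ge1$, a random vector is *$\phi$-perturbed* if its entries are independent, lie in $[-1,1]$, and have densities bounded by $\phi$.

This is the model of [3]. For example, each entry may be uniform on an interval of length $1/\phi$ chosen by an adversary.

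**Assumption 1 (Perturbed costs).** The vector $c$ of all the $N=n+d|\mathcal V|$ coefficients $c_a$ and $\bar c_v$ is $\phi$-perturbed.

**Assumption 2 (Bounded width).** Every $H\in\mathcal H$ has treewidth at most $\omega$. The numbers $d$ and $\omega$ are constants.

We compare (1) with a discrete problem, a form of generalized network design [12].

**Definition 3 (Cluster problem).** In the *cluster problem of order $q$*, each selected vertex receives a label in $\{1,\dots,q\}$. Each vertex and edge has a table that maps its labels to an integer in $[-q,q]$. The goal is to choose $H\in\mathcal H$ and the labels so that the sum of the table entries over $H$ is minimum.

Sections 3–7 use the bit model. Function values and random coefficients are available to any precision, in time polynomial in the number of bits. The parameters $L$, $\phi$, and $\varepsilon\in(0,1/2]$ are given.

## 3 Counting near-optimal solutions

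The next lemma takes the place of the isolation lemma. It needs no structure in the feasible set or the objective.

**Lemma 1 (Volume of the near-optimal set).** Let $Z\subseteq[0,1]^N$ be nonempty and compact, $F_0:Z\to\mathbb R$ continuous, and $c$ $\phi$-perturbed. Let $K(c)$ be the set of points of $Z$ that minimize $F_0(z)+c^\top z$ within an additive error $\alpha$. Then, for all $r>0$,

$$
\mathbb E\,\operatorname{vol}\big(K(c)+[0,r]^N\big)\le\big(r+3\phi\sqrt{2\alpha}\big)^N .
$$

*Proof.* For $I\subseteq\{1,\dots,N\}$, let $K_I(c)$ be the projection of $\operatorname{conv}K(c)$ onto the coordinates in $I$. Adding a segment of length $r$ to a compact convex set increases its volume by $r$ times the volume of its projection along the segment. Repeating this for every coordinate gives

$$
\operatorname{vol}\big(\operatorname{conv}K(c)+[0,r]^N\big)=\sum_I r^{N-|I|}\operatorname{vol}K_I(c),
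$$

with $\operatorname{vol}K_\emptyset=1$. It suffices to show that $\mathbb E\operatorname{vol}K_I(c)\le(3\phi\sqrt{2\alpha})^{|I|}$.

Adding the near-optimality conditions of $z\in K(c)$ and $z'\in K(c')$ gives

$$
(c-c')^\top(z-z')\le2\alpha. \tag{2}
$$

By linearity, (2) also holds on the convex hulls. Fix the entries of $c$ outside $I$, and consider the compact set

$$
\Omega=\{(c_I,\xi):c_I\in[-1,1]^I,\ \xi\in K_I(c)\}.
$$

As in Minty's parameterization of monotone sets [20], we apply the volume-preserving map $(c_I,\xi)\mapsto(c_I-\xi,\xi)$. The first component lies in $[-2,1]^I$. If two points have the same first component, then $c_I-c_I'=\xi-\xi'$, and (2) gives $\|\xi-\xi'\|^2\le2\alpha$. Hence $\operatorname{vol}\Omega\le(3\sqrt{2\alpha})^{|I|}$. The conditional expectation of $\operatorname{vol}K_I(c)$ is at most $\phi^{|I|}\operatorname{vol}\Omega$. ∎

## 4 Reducing the error of a convex relaxation

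On a box of side $r$, a regular function differs from a convex one by $O(r^2)$. To use Lemma 1, the constant in front of $r^2$ must be made polynomially small. An ordinary grid cannot do this. For nonsmooth costs its error is proportional to its spacing, so it needs on the order of $1/r$ points per coordinate.

We instead adapt the grid of each bag of a tree decomposition to a convex sublevel set. The grids of neighboring bags then do not match, and the main step is to repair this mismatch.

**Lemma 2 (Error reduction).** Let $F(x)=\sum_{i=1}^M F_i(x_{B_i})$, where the sets $B_i$ are the bags of a tree decomposition of the coordinates and have size at most $w$. Let $Q$ be a rational box with sides in $(0,r]$. Assume that each $F_i$ is $\Gamma$-Lipschitz and that $F_i+\Lambda\|\cdot\|^2$ is convex, with $\Lambda>0$. For any $\kappa\ge2$, we can compute $x\in Q$ with

$$
F(x)\le\min_QF+\Lambda r^2/\kappa
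$$

in time $(Mw\kappa)^{O(w)}$ times a polynomial in the encoding lengths of $Q$, $r$, $\Gamma$, and $\Lambda$.

*Proof.* We use the following form of the ellipsoid method [13, Section 4.3]. Given inner and outer balls and a weak membership oracle for a convex body, we can minimize a Lipschitz convex function over it to any additive accuracy, in time polynomial in the encoding lengths. A small step toward the inner ball makes the output exactly feasible.

Let $o$ be the center of $Q$, and $Q_i$ the projection of $Q$ onto $B_i$. Define

$$
\psi_i(u)=\Lambda\|u-o_{B_i}\|^2,\qquad \Delta=Mw\Lambda r^2 .
$$

For $u,u'\in Q_i$, we have

$$
0\le\psi_i(u)\le\frac{\Delta}{M},\qquad |\psi_i(u)-\psi_i(u')|\le\frac{\Delta}{M}\,\frac{\|u-u'\|_\infty}{r}. \tag{3}
$$

*Step 1: balancing the terms.* Consider the convex problem of minimizing $\sum_i(F_i+\psi_i)$ over $Q$. Give each bag its own copy of its variables, and penalize the $1$-norm of the disagreement across each tree edge. The penalty is exact once its weight exceeds $M$ times the Lipschitz constant of the terms.

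By the minimax theorem, the Lagrangian dual has no gap, and its multipliers can be bounded by this weight. We solve the primal and the dual within $\Delta/3$, and bound the minimum of each of the $M$ Lagrangian terms from below within $\Delta/(3M)$. This yields a point $x^\circ\in Q$ and affine functions $\ell_i$, with $\sum_i\ell_i(x_{B_i})$ constant, such that

$$
C_i:=F_i+\psi_i+\ell_i\ge0\ \text{ on }Q_i,\qquad \sum_iC_i(x^\circ_{B_i})\le\Delta .
$$

After adding a constant to $F$, we have $F=\sum_i(C_i-\psi_i)$. Define the convex set

$$
R=\Big\{x\in Q:\sum_iC_i(x_{B_i})\le2\Delta\Big\}.
$$

Each $C_i$ takes values in $[0,2\Delta]$ on $R$. By (3), any minimizer $x^\star$ of $F$ lies in $R$. The set $R$ also contains a copy of $Q$ shrunk toward $x^\circ$ by a factor of polynomial encoding length.

*Step 2: adapted coordinates.* Let $S$ be a bag or the intersection of two adjacent bags. We compute $|S|+1$ points of $R$ whose projections onto $S$ form a simplex, with barycentric coordinates $\beta^S=(\beta^S_0,\dots,\beta^S_{|S|})$, such that

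$$
\|\beta^S(x_S)\|_\infty\le3,\qquad x\in R. \tag{4}
$$

Following [2], we start from a simplex in the shrunk box and maximize each $|\beta_l^S|$ over $R$ within an additive error of one. If a computed point has $|\beta_l^S|\ge2$, it replaces the $l$th point. This at least doubles the volume of the simplex, so there are polynomially many replacements. Since the volume never decreases, one fixed polynomial precision suffices for all the points. At termination, (4) holds.

*Step 3: dynamic programming.* Let $q=\lceil42M^3w^3\kappa\rceil$ and $\vartheta=w/q$. The *candidates* of bag $i$ are the points of $Q_i$ whose coordinates $\beta^{B_i}_l$, for $l\ge1$, are multiples of $1/q$ in $[-3,3]$. There are at most $(6q+1)^w$ of them.

Candidates $u_i$ and $u_j$ of adjacent bags are *compatible* if their projections onto $S=B_i\cap B_j$ satisfy

$$
\|\beta^S(u_i)-\beta^S(u_j)\|_1\le12w\vartheta .
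$$

By dynamic programming on the tree, we minimize $J(u)=\sum_i(C_i-\psi_i)(u_i)$ over all compatible choices.

We claim that

$$
\min J\le F(x^\star)+3M\vartheta\Delta. \tag{5}
$$

For each bag $i$ and each $l\ge1$, round $(1-\vartheta)\beta_l^{B_i}(x^\star)$ up to a multiple of $1/q$. The increment equals $\vartheta\gamma_l$ with $0\le\gamma_l\le1/w$. The weights $\gamma_l$ and $\gamma_0=1-\sum_{l\ge1}\gamma_l$ define a convex combination $p_i\in R$ of the points from Step 2. Therefore

$$
u_i=\big((1-\vartheta)x^\star+\vartheta p_i\big)_{B_i}
$$

is a candidate. For adjacent bags, $\beta^S(u_i)-\beta^S(u_j)=\vartheta(\beta^S(p_i)-\beta^S(p_j))$, so (4) gives compatibility. Convexity gives $C_i(u_i)\le C_i(x^\star_{B_i})+2\vartheta\Delta$. Together with (3), this proves (5).

*Step 4: gluing.* Let $u$ be any compatible choice, and consider a tree edge $e=\{i,j\}$ with $S=B_i\cap B_j$. The entries of $\beta^S(u_i)-\beta^S(u_j)$ sum to zero. Its positive and negative parts thus have the same total mass $s_e\le6w\vartheta$. Normalizing the two parts gives points $p_e,p_e'\in R$ such that

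$$
u_i+s_ep_e=u_j+s_ep_e'\quad\text{on the coordinates in }S. \tag{6}
$$

For every bag $k$, let $p_{e,k}=p_e$ if $k$ is on the same side of $e$ as $i$, and $p_{e,k}=p_e'$ otherwise. With $s=\sum_es_e\le6Mw\vartheta$, define

$$
x_{B_k}=\frac{1}{1+s}\Big(u_k+\sum_es_e\,(p_{e,k})_{B_k}\Big).
$$

These definitions agree across each edge $e=\{i,j\}$: equation (6) accounts for $e$, and $i$ and $j$ are on the same side of every other edge. They therefore define one point $x\in Q$.

By convexity and nonnegativity, $C_k(x_{B_k})\le C_k(u_k)+2s\Delta$. Also, $\|x_{B_k}-u_k\|_\infty\le sr$. Thus $F(x)\le J(u)+3Ms\Delta$. For the optimal $u$, inequality (5) gives

$$
F(x)-F(x^\star)\le21M^2w\vartheta\Delta\le\Lambda r^2/(2\kappa).
$$

The other half of the allowed error covers the approximate evaluation of $J$. ∎

## 5 Base algorithm

**Theorem 1 (Smoothed reduction).** Under Assumptions 1 and 2, there is a randomized algorithm that, for every $c$, minimizes (1) within an additive error $\varepsilon$. It solves an expected $O(n)$ cluster problems, whose order is polynomial in $n$, $L$, and $\phi$. The rest of its work takes expected time polynomial in $n$, $L$, $\phi$, and $\log(1/\varepsilon)$.

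The algorithm is a breadth-first branch and bound. Define

$$
\alpha_k=\Big(\frac{2^{-k}}{24\phi N}\Big)^2,\qquad k=0,\dots,k^\star,
$$

where $k^\star$ is the first index with $\alpha_k\le\varepsilon$. Let $B=k^\star+2+\lceil\log_2N\rceil$. For each continuous coordinate $i$, independently draw a shift $\xi_i$ uniformly from the multiples of $2^{-B}$ in $[0,1)$.

A *node* is a set of solutions, and initially one node contains all of them. A *step with accuracy $\alpha$* splits each live node into at most two children. In every nonempty child, it computes a solution that is within $\alpha$ of the best in that child. It then discards the children whose computed cost exceeds the smallest computed cost by more than $\alpha$.

**Algorithm 1.**

1. For each vertex and edge of $G$, perform a step with accuracy $\alpha_0$ that splits on whether this element belongs to $H$. Each live node is now one subgraph together with the unit cube.
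2. For $k=0,\dots,k^\star$, and for each continuous coordinate $i$, perform a step with accuracy $\alpha_k$. The step cuts the $i$th side of each live box at the point of $\xi_i+2^{-k}\mathbb Z$ in its interior, if there is one.
3. Return the best solution computed in the last step.

*Proof (Theorem 1).* Let $F^\star$ be the optimal value. A child containing a global minimizer has computed cost at most $F^\star+\alpha$, so it survives. This proves correctness. It also shows that every survivor contains a solution of cost at most $F^\star+2\alpha$.

*Number of nodes.* As in [17], we represent a solution by the incidence vector $y$ of $H$ and the products $z_v=y_vx_v$. These vectors form a compact set $Z\subseteq[0,1]^N$, on which the cost is $F_0(y,z)+c^\top(y,z)$ with $F_0$ continuous.

Consider a step with accuracy $\alpha_k$. Let $K$ be the set of $2\alpha_k$-optimal points, and $r=2^{-k-1}$. For the analysis, draw shifts also for the coordinates $y$, and tile $\mathbb R^N$ with the closed cells of the grid $\xi+r\mathbb Z^N$.

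Distinct survivors can be assigned distinct cells that meet $K$. Indeed, solutions with different $y$ lie in different cells. Survivors with the same $y$ are boxes with disjoint interiors, cut along grid hyperplanes. To each of these we assign a cell that contains its computed solution and overlaps its interior in the coordinates of $H$.

Add to $\xi$ an independent uniform vector in $[0,2^{-B})^N$. The result $\xi'$ is uniform in $[0,1)^N$. Each cell that meets $K$ gives a distinct point of $\xi'+r\mathbb Z^N$ in $K+[-r,2^{-B}]^N$. Since $1/r$ is an integer, the expected number of such points is the volume of this set divided by $r^N$. By Lemma 1, the expected number of survivors is at most

$$
\Big(\frac{r+2^{-B}+6\phi\sqrt{\alpha_k}}{r}\Big)^N\le\Big(1+\frac1N\Big)^N<3 .
$$

The expected number of nodes is thus $O(n)$ in the first phase and $O(N\log(1/\varepsilon))$ overall.

*Work per node.* In the first phase, we restrict each $x_v$ to a uniform grid with spacing at most $\alpha_0/(4n(L+d))$. We approximate each term of (1) by a multiple of $\alpha_0/(4n)$, with error at most that amount. After scaling, this is a cluster problem of polynomial order, and its solution is $\alpha_0$-optimal. To force an element into or out of $H$, we subtract from or add to its table a constant larger than the range of the total cost. If the solution violates one of these requirements, the node is empty.

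In the second phase, $H$ is fixed. We compute a tree decomposition of $H$ [5] and assign each term of (1) to a bag containing its variables. We then apply Lemma 2 with

$$
w=d(\omega+1),\qquad \Lambda=nL,\qquad r=2^{1-k},\qquad \kappa=4nL(24\phi N)^2 .
$$

Its error is $\alpha_k$. The factor $\kappa$ does not depend on $k$, and the corners of the boxes have $O(B)$ bits per coordinate. ∎

The cluster problem is also a necessary part of the cost.

**Proposition 1 (Converse).** Suppose that, for a class of pairs $(G,\mathcal H)$, an algorithm always minimizes (1) within $\varepsilon=1/2$, and takes expected time polynomial in $n$, $L$, and $\phi$ under Assumption 1. Then the cluster problem for this class has a zero-error algorithm with expected time polynomial in $n$ and $q$.

*Proof.* Take nonnegative, twice continuously differentiable, piecewise polynomial functions $\chi_1,\dots,\chi_q$ on $[0,1]$ that sum to one, satisfy $\chi_l(l/q)=1$, and have first two derivatives of size $O(q^2)$. Given $x$, label the vertices independently, giving $v$ the label $l$ with probability $\chi_l(x_{v,1})$.

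Let $f_a(x_a)$ be $2N+2$ times the expected table entry of $a$. These functions are regular with polynomial $L$. Draw $c$ uniformly and run the algorithm. The perturbation changes any cost by at most $N$, so the expected table cost of the output exceeds the cluster optimum by less than one. Fixing the labels one at a time, without increasing the expectation, gives an optimal solution by integrality. ∎

## 6 Convex and nonconvex constraints

We now add $m$ constraints to (1):

$$
g_j(x_{a_j})\le b_j\quad\text{whenever the vertex or edge }a_j\text{ belongs to }H. \tag{7}
$$

The functions $g_j$ are $L$-regular, so the vertex and edge sets can be nonconvex and disconnected. Perturbing the costs does not affect feasibility, so an assumption on the constraints is needed.

**Assumption 3 (Perturbed or stable constraints).** The constraints are divided into two groups.

- The offsets $b_j$ of the *perturbed* constraints form a $\phi$-perturbed vector $b$, independent of $c$.
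- The *stable* constraints have $b_j=0$. If $(H,x)$ violates them by at most $t\le1/L$, then some $(H,x')$ with $\|x'-x\|_\infty\le Lt$ satisfies them.

If all constraints are perturbed, the second condition is void. The stable group accommodates constraints that should not be perturbed. Examples are binary restrictions $x(1-x)\le0$, or equalities that join consecutive pieces of a trajectory.

We say that an algorithm *solves the problem within $\varepsilon$* if it does one of two things. It correctly reports infeasibility, or it returns a solution that violates each constraint by at most $\varepsilon$ and costs at most the optimal value plus $\varepsilon$.

**Theorem 2 (Smoothed reduction with constraints).** Under Assumptions 1–3, there is a randomized algorithm that always solves problem (1), (7) within $\varepsilon$, using calls to the cluster problem. For every $\delta\in(0,1)$, with probability at least $1-\delta$, its running time outside the calls and the number and order of its calls are polynomial in $n$, $m$, $L$, $\phi$, $1/\delta$, and $\log(1/\varepsilon)$.

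The proof makes quantitative Clarke's observation that almost every perturbation of the offsets gives a calm problem [7].

*Proof.* The number $U=n(L+d+1)$ bounds both $|F|$ and its Lipschitz constant. For $\rho=1,2,4,\dots$, we apply Theorem 1 to

$$
F(H,x)+\rho\sum_{j:\,a_j\in H}\max\{g_j(x_{a_j})-b_j,0\}.
$$

The penalized terms are $(L+\rho m(L+1))$-regular. Let $\Phi$ be the penalized cost of the output, and $t$ its largest violation. If the problem is feasible, $\Phi$ is at most its optimal value plus $\varepsilon$. We may therefore return the output if $t\le\varepsilon$, and report infeasibility if $\Phi>U+1$.

We perform these tests with enough precision that the loop continues only if $t>\varepsilon/2$ and $\Phi\le U+2$. In that case $\rho t\le2U+2$, so the loop always terminates.

Let $\nu(b)$ be the smaller of $U+2$ and the optimal value with offsets $b$. Suppose that the loop continues at some $\rho\ge L(2U+2)$. Then $t\le1/L$, and $\Phi\le\nu(b)+\varepsilon\le\nu(b)+2t$.

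Assumption 3 gives a point that satisfies the stable constraints, violates the others by at most $2L^2t$, and costs at most $\Phi-\rho t+ULt$. Let $s$ be the power of two in $[2L^2t,4L^2t)$. Then

$$
\nu(b)-\nu(b+s\mathbf 1)\ge(\rho-UL-2)t\ge\frac{\rho t}{4}\ge\frac{\rho s}{16L^2}. \tag{8}
$$

The function $\nu$ is nonincreasing in each offset and has range of length at most $2U+2$. Hence the decrease caused by raising one offset by $s$, integrated over that offset, is at most $s(2U+2)$. Raising the offsets one at a time gives, for each fixed $s$,

$$
\mathbb E\big[\nu(b)-\nu(b+s\mathbf 1)\big]\le m\phi s(2U+2).
$$

In (8), $s$ lies in $(\varepsilon,4L]$. By Markov's inequality and a union bound, the loop continues past $\rho$ with probability at most

$$
\frac{32L^2m\phi(U+1)\big(1+\log_2(4L/\varepsilon)\big)}{\rho}.
$$

This is at most $\delta/2$ for a polynomial value of $\rho$. By Theorem 1, applied for each fixed $b$, the iterations up to that value have polynomial expected work. A second use of Markov's inequality completes the proof. ∎

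## 7 Some problems and their smoothed complexity

In this section, *smoothed polynomial time* refers to the bound in Theorem 2. Without constraints, Theorem 1 gives the same statements in expectation.

### 7.1 Shortest path and traveling salesman

**Corollary 1 (Paths and tours).** Let $d$ be fixed, let all costs and constraints be $L$-regular, and let Assumptions 1 and 3 hold. The SPP in an acyclic graph is solved within $\varepsilon$ in smoothed polynomial time. For the traveling-salesman problem in any graph, the time is multiplied by $2^{|\mathcal V|}$.

*Proof.* Paths and tours have treewidth at most two. The first cluster problem is an ordinary SPP in an acyclic graph with one vertex per vertex–label pair. The second is solved by the Held–Karp recursion [14], with the labels of the first and current vertices added to the state. ∎

### 7.2 Mixed-integer nonlinear programs

Consider the program

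$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i=1}^n f_i(x)+c^\top x\\
\text{subject to}\quad&g_j(x)\le b_j,\qquad j=1,\dots,m,\\
&x\in\{0,1\}^{p}\times[0,1]^{N-p}.
\end{aligned} \tag{9}
$$

Its *intersection graph* joins two variables if they appear in the same $f_i$ or $g_j$.

**Corollary 2 (Bounded treewidth).** Assume that the functions in (9) are $L$-regular, the vector $(c,b)$ is $\phi$-perturbed, and the intersection graph has bounded treewidth. Then (9) is solved within $\varepsilon$, with exactly binary values, in time polynomial in $N$, $n$, $m$, $L$, $\phi$, $1/\delta$, and $\log(1/\varepsilon)$ with probability at least $1-\delta$.

*Proof.* We impose integrality through the stable constraints $x_i(1-x_i)\le0$. The variables of each function form a clique, so they lie in a common bag. The proofs of Theorems 1 and 2 then apply with $U=nL+N$ and without the first phase of Algorithm 1, which is the only one that uses cluster problems. We run the algorithm with accuracy $\varepsilon/(2U+2L+1)$ and round the binary variables. ∎

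This includes the bounded-treewidth polynomial programs of [4], provided that their degrees and coefficient norms are polynomially bounded.

## 8 Motion planning with perturbed geometry

Let $G=(\mathcal V,\mathcal E)$ be any directed graph, with source $\sigma$ and target $\tau$. Each vertex has a polyhedron

$$
\mathcal X_v=\{x\in\mathbb R^d:a_j^\top x\le b_j\text{ for all }j\in\mathcal J_v\}.
$$

The sets $\mathcal J_v$ are disjoint, possibly empty, and have union $\{1,\dots,m\}$. Given points $s$ and $t$, we consider the problem

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i=1}^k\|p_i-p_{i-1}\|\\
\text{subject to}\quad&(v_1,\dots,v_k)\text{ is a path from }\sigma\text{ to }\tau,\\
&p_0=s,\quad p_k=t,\quad p_{i-1},p_i\in\mathcal X_{v_i},\quad i=1,\dots,k.
\end{aligned} \tag{10}
$$

We call $[p_{i-1},p_i]$ the *link* of $v_i$. Allowing walks does not change the optimal value, since a repeated vertex can be removed by a straight shortcut inside its polyhedron.

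With a complete graph, and trying all pairs $(\sigma,\tau)$, problem (10) gives the shortest curve in a union of polyhedra. Subdividing each edge by a vertex with $\mathcal X_v=\mathbb R^d$ gives the point-to-point Euclidean SPP in a GCS with polyhedral sets.

In this section $n=|\mathcal V|+m\geq 2$. The vector $\theta$ collects the entries of $s$ and of all $a_j$ and $b_j$, and $\operatorname{val}(\theta)$ is the optimal value. Arithmetic operations, comparisons, and square roots have unit cost.

**Theorem 3 (Smoothed Euclidean shortest paths).** Let $d$ be fixed, $t\in[-1,1]^d$, and $\theta$ $\phi$-perturbed. There is a deterministic algorithm that, for almost every $\theta$, either correctly reports that (10) is infeasible or returns a feasible solution of length at most $\operatorname{val}(\theta)+\varepsilon$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, its running time is polynomial in $n$, $\phi$, $1/\delta$, and $\log(1/\varepsilon)$.

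The optimal curve behaves as a taut string, and the derivatives of its length with respect to $\theta$ are the forces and moments on the facets. From estimates of these, we recover the lines of its long links. Sampling near these lines gives better estimates of the length, and finite differences then give better estimates of the forces.

### 8.1 General position

Let $A$ have rows $a_j^\top$. Let $\gamma(\theta)$ be the minimum of $1$ and the absolute values of the following quantities: the minors of $(A\mid b)$, the slacks $b_j-a_j^\top s$ and $b_j-a_j^\top t$, and $s_1-t_1$. There are $n^{O(d)}$ quantities, and each is affine in each entry of $\theta$.

Fix $0<\gamma\le\gamma(\theta)$. We write $x\lesssim y$ if $x\le(n/\gamma)^Cy$, and call $h$ *small* if $|h|\le(\gamma/n)^C$. Here $C$ is a sufficiently large explicit constant that depends only on $d$. A small change of $\theta$ leaves $\gamma(\theta)\ge\gamma/2$. We denote by $\mathcal B_R$ the ball of radius $R$ around the origin.

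**Lemma 3 (General position).** There are $1\le R\lesssim1$ and $1\ge\varrho\gtrsim1$ with the following properties, for every instance with entries in $[-2,2]$ and $\gamma(\theta)\ge\gamma/2$.

1. If the instance is feasible, then $\|s\|+\operatorname{val}(\theta)+1\le R$.
2. A ball of radius $\varrho$ centered in $\mathcal B_{2R}$ meets at most $d$ hyperplanes $a_j^\top x=b_j$. Their normals satisfy $\|\sum_jy_ja_j\|\ge\varrho\|y\|$ for all $y$.
3. The points $s$ and $t$ are farther than $\varrho$ from each other and from every hyperplane.

*Proof.* By Cramer's rule, each nonempty set $\mathcal X_v\cap\mathcal X_w$ contains a point of norm $\lesssim1$. This gives the first claim. The third follows from the definition of $\gamma$.

For the second, take at most $d+1$ hyperplanes that meet the ball, and a unit vector $y$ indexed by them. The bound on the minors gives $\|\sum_jy_j(a_j,b_j)\|\gtrsim1$. Since the hyperplanes meet the ball,

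$$
\Big|\sum_jy_jb_j\Big|\le2R\Big\|\sum_jy_ja_j\Big\|+O(\varrho).
$$

For small $\varrho$, these imply $\|\sum_jy_ja_j\|\ge\varrho$. The normals are thus linearly independent, and there are at most $d$ of them. ∎

A link is *long* if its length is at least $\lambda=\varrho/(2|\mathcal V|)$. Deleting the long links divides the points $p_i$ into *groups*, each of diameter at most $\varrho/2$.

### 8.2 Forces

Assume feasibility and fix one optimal solution. For its path, (10) is a convex program with affine constraints, so multipliers exist. For $j\in\mathcal J_{v_i}$, let $\mu_j^-,\mu_j^+\ge0$ be the multipliers of inequality $j$ at $p_{i-1}$ and $p_i$. They are zero at $s$ and $t$. With $f_i^\pm=\sum_{j\in\mathcal J_{v_i}}\mu_j^\pm a_j$, stationarity reads

$$
u_{i+1}=u_i+f_i^++f_{i+1}^-,\qquad i=1,\dots,k-1. \tag{11}
$$

Here $\|u_i\|\le1$, and $u_i$ is the direction of link $i$ whenever that link has positive length. By Lemma 3, all multipliers are $\lesssim1$. Define

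$$
\mu_j=\mu_j^-+\mu_j^+,\qquad M_j=\mu_j^-p_{i-1}+\mu_j^+p_i,
$$

and set both to zero for vertices off the path. Let $g$ be the vector, indexed like $\theta$, with blocks $M_j$ for $a_j$, $-\mu_j$ for $b_j$, and $-u_1$ for $s$. Note that $\|g\|\lesssim1$.

**Lemma 4 (Deformation).** For every coordinate vector $e_l$ and small $h$, the instance $\theta+he_l$ has a solution with the same path, whose points are displaced by $\lesssim|h|$, and whose length is at most $\operatorname{val}(\theta)+hg_l+K_0h^2$, with $K_0\lesssim1$.

*Proof.* Enclose each group in a ball of radius $\varrho$ centered at one of its points, choosing $s$ or $t$ when possible.

Suppose first that inequality $j$ changes to $a_j^\top x-b_j+h\ell(x)\le0$, where $\ell(x)$ is a coordinate of $x$ or the constant $-1$. For each ball that meets hyperplane $j$, Lemma 3 gives a vector $z$ with $\|z\|\lesssim1$ and $a_j^\top z=1$ that is orthogonal to the normals of the other hyperplanes meeting the ball. We move the group by the affine map

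$$
x\mapsto x-h'\ell(x)z,\qquad h'=\frac{h}{1+h\nabla\ell^\top z}.
$$

The new inequality $j$ has the same slack at the new point as the old one had at the old point. The slacks for the other hyperplanes meeting the ball are unchanged. All remaining slacks, including those in unmoved groups, are $\gtrsim1$. The groups of $s$ and $t$ do not move. Hence the new solution is feasible.

For a link vector $x\ne0$ that changes by $y$, we use

$$
\|x+y\|\le\|x\|+\frac{x^\top y}{\|x\|}+\frac{\|y\|^2}{2\|x\|}. \tag{12}
$$

The last term is $\lesssim h^2$. For a long link this follows from $\|x\|\ge\lambda$. For a short link it follows from $\|y\|\lesssim|h|\|x\|$, as both ends move by the same affine map. Links of length zero keep that length.

If $y_i$ is the displacement of $p_i$, the first-order terms sum to $\sum_{i=1}^{k-1}(u_i-u_{i+1})^\top y_i$. By (11) and the choice of $z$, only the two multipliers of inequality $j$ contribute, each multiplied by $h'\ell$ at its point. Since $|h'-h|\lesssim h^2$, this sum is $hg_l$ up to an error $\lesssim h^2$.

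If a coordinate of $s$ changes, we translate the group of $s$. No multiplier acts in this group, so the first long link has direction $u_1$, and (12) gives the claim. ∎

### 8.3 Paths through sample points

**Lemma 5 (Second-order sampling).** Consider an instance as in Lemma 3, with the target vertex and target point replaced by any vertex and any point in its polyhedron. Let $\Pi\subset\mathbb R^d$ be finite and $0<\eta<1$. Suppose that a solution of length $D$ lies in $\mathcal B_R$, and that the middle third of each of its long links has a point within $\eta$ of $\Pi$. Then we can compute a feasible solution whose length exceeds $D$ by $\lesssim\eta^2$, in time polynomial in $n/\gamma$, $|\Pi|$, and $\log(1/\eta)$.

*Proof.* We first list $\lesssim1$ walks. Choose $\lesssim1$ balls of radius $\varrho$, centered in $\mathcal B_{2R}$, such that every point of $\mathcal B_R$ is within $\varrho/2$ of a center. A vertex is *passive* for a ball if its polyhedron contains the ball.

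For each ball and each ordered pair of vertices, fix one connecting walk whose interior is nonempty and passive, if such a walk exists. The list contains the single vertices, and all concatenations of at most $d+1$ pieces, each an edge or a fixed walk.

A *portal* is a vertex $v$ together with the projection onto $\mathcal X_v$ of a point of $\Pi$. The start and the target are also portals. For each pair of portals and each listed walk between their vertices, we minimize the length along this walk within $\eta^2$, keeping the intermediate points in $[-R,R]^d$. Since $d$ is fixed, we can enumerate the extreme points of the polytope in which each intermediate point ranges. The ellipsoid method, applied to the weights of convex combinations, then returns exactly feasible points.

We use these lengths as arc weights between portals, compute a shortest route, and remove repeated vertices.

To bound the result, take the given solution and insert a portal in each long link. Projection is nonexpansive, so the portal can be chosen within $\eta$ of a point in the middle third. Applying (12) to the two parts of the link, the first-order terms cancel and the length grows by at most $3\eta^2/\lambda$.

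The points $p_i$ between two consecutive portals lie in one of the balls. Each vertex strictly between the two portal vertices is either passive or owns a hyperplane that meets this ball. At most $d$ are of the second kind, because the sets $\mathcal J_v$ are disjoint.

Replace each maximal run of these passive vertices by the interior of the corresponding fixed walk. Its first vertex carries the straight segment between the ends of the run, and the others carry links of length zero. The length does not increase, and the resulting walk is listed. At most $|\mathcal V|+1$ arcs are used, so the total error is $\lesssim\eta^2$. ∎

### 8.4 From forces to lines

**Lemma 6 (Recovery of the links).** Given $\zeta>0$ and $\hat g$ with $\|\hat g-g\|_\infty\le\zeta$, we can list $\lesssim1$ lines in time $\lesssim1$ with the following property. Every link of the optimal solution of length at least $\lambda/2$ lies within distance $\lesssim\zeta$ of a listed line.

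*Proof.* We may assume that $\zeta$ is small, since otherwise any line through the origin works.

*Step 1: conservation laws.* Write $x\wedge y=xy^\top-yx^\top$. For $i=0,\dots,k$, define

$$
\pi_i=u_1+\sum_j\mu_ja_j,\qquad \Omega_i=s\wedge u_1+\sum_jM_j\wedge a_j, \tag{13}
$$

where the sums range over $\mathcal J_{v_1}\cup\dots\cup\mathcal J_{v_i}$. Induction on $i$, using (11) and $(p_i-p_{i-1})\wedge u_i=0$, gives

$$
\pi_{i-1}=u_i-f_i^-,\qquad \pi_i=u_i+f_i^+,\qquad \Omega_i=p_i\wedge\pi_i. \tag{14}
$$

*Step 2: estimating the sums.* Call $j$ *heavy* if $\hat\mu_j\ge K_1\zeta$, for a sufficiently large $K_1\lesssim1$. The other indices contribute $\lesssim\zeta$ to (13). If $j\in\mathcal J_v$ is heavy, then $v$ is on the path and $\bar x_j=M_j/\mu_j$ lies on its link. The projection $\hat x_j$ of $\hat M_j/\hat\mu_j$ onto $\mathcal X_v$ is within $(R+\sqrt d)/K_1\le\lambda/40$ of $\bar x_j$.

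Let $T_v(x)$ be the optimal length when the target is the vertex $v$ and the point $x\in\mathcal X_v$. This function is $1$-Lipschitz. By optimality, $T_v(\bar x_j)$ is the arclength of $\bar x_j$ along our solution. Lemma 5, with a fine grid of $\mathcal B_R$ of size $\lesssim1$, computes $T_v(\hat x_j)$ within $\lambda/40$. We sort the heavy indices by these estimates.

Suppose that link $i$ has length at least $\lambda/2$. Then the heavy indices of earlier vertices precede those of later vertices in this order. Thus, after deleting $\mathcal J_{v_i}$, the former constitute a prefix. By trying every vertex and every prefix, we obtain estimates of $(\pi_{i-1},\Omega_{i-1})$ and $(\pi_i,\Omega_i)$ with error $\lesssim\zeta$.

*Step 3: locating the link.* Let $u=u_i$, and let $(p,\pi,\Omega,f)$ denote either $(p_i,\pi_i,\Omega_i,f_i^+)$ or $(p_{i-1},\pi_{i-1},\Omega_{i-1},-f_i^-)$. Then $\pi=u+f$. The link lies in $\mathcal X_{v_i}$, and the inequalities contributing to $f$ are tight at $p$, so $u^\top f\ge0$. Consequently,

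$$
\|\pi\|\ge1,\qquad \pi^\top f\ge\|f\|^2 .
$$

By (14), $p=\Omega\pi/\|\pi\|^2+\beta\pi$ for some $|\beta|\le R$. Substituting the estimates gives a line $\{\hat o+\beta'\hat\pi:\beta'\in\mathbb R\}$ such that

$$
\|\hat\pi-\pi\|\le\zeta_1,\qquad \|\hat o+\beta\hat\pi-p\|\le\zeta_1,
$$

where $\zeta_1\lesssim\zeta$. Let $K_2\lesssim1$ be sufficiently large. If $\|f\|\le K_2\zeta_1$ at either end, then $\|\hat\pi-u\|\lesssim\zeta$, and this line has the required property.

Otherwise, consider either end. By Lemma 3, at most $d$ multipliers contribute to $f$, and each is $\lesssim\|f\|$. Since $\pi^\top f\ge\|f\|^2$, some hyperplane $j$ through $p$ has $|a_j^\top\pi|\gtrsim\|f\|$. By the choice of $K_2$, also $|a_j^\top\hat\pi|\gtrsim\|f\|$. The estimated line therefore meets this hyperplane at a point $\hat p=\hat o+\hat\beta\hat\pi$ with

$$
|\hat\beta-\beta|\lesssim\zeta_1/\|f\|.
$$

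The constants here do not depend on $K_2$, so we may arrange that $|\hat\beta-\beta|\le\lambda/8$. Moreover,

$$
\|\hat p-p-(\hat\beta-\beta)u\|\le\zeta_1+|\hat\beta-\beta|\,(\|f\|+\zeta_1)\lesssim\zeta .
$$

The points $\hat p$ for the two ends are thus within $\lesssim\zeta$ of two points on the line of the link that are at least $\lambda/4$ apart. The line through them has the required property.

We list the lines obtained from all choices of the vertex, the prefix, and the two hyperplanes, skipping those that are undefined. ∎

### 8.5 The algorithm

*Proof (Theorem 3).* The algorithm computes $\gamma=\gamma(\theta)$, which is positive almost surely. Feasibility is decided by checking that $s\in\mathcal X_\sigma$ and $t\in\mathcal X_\tau$, and by a graph search along the edges whose polyhedra intersect.

We maintain a certified estimate $\|\hat g-g\|_\infty\le\zeta$, starting from $\hat g=0$ and $\zeta\lesssim1$. The step $h$ starts at the largest small power of two and is halved after each round.

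*One round.* Compute the lines of Lemma 6. Consider the optimal solution and its deformations from Lemma 4 for the instances $\theta\pm he_l$. Each of their long links comes from an optimal link of length at least $\lambda/2$. It therefore lies within a known distance $r\lesssim\zeta+h$ of a listed line.

If $r>\lambda/100$, let $\Pi$ be a grid that covers $\mathcal B_R$ within distance $h$. Otherwise, place marks at spacing $\lambda/100$ along each line inside $\mathcal B_{2R}$, and let $\Pi$ cover the ball of radius $r$ around each mark within distance $h$. The projection of the middle third of a long link onto its line contains a mark. Thus, in both cases, Lemma 5 applies with $\eta=h$, and

$$
|\Pi|\lesssim(1+\zeta/h)^d .
$$

We obtain feasible solutions of lengths $W$ for $\theta$ and $W_l^\pm$ for $\theta\pm he_l$. For a known $1\le K\lesssim1$, they satisfy

$$
\operatorname{val}(\theta)\le W\le\operatorname{val}(\theta)+Kh^2,
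$$

$$
\operatorname{val}(\theta\pm he_l)\le W_l^\pm\le\operatorname{val}(\theta)\pm hg_l+Kh^2 .
$$

If $Kh^2\le\varepsilon$, we return the solution of length $W$. Otherwise, these inequalities certify that

$$
\frac{W_l^+-W}{h}-Kh\ \le\ g_l\ \le\ \frac{W-W_l^-}{h}+Kh .
$$

The midpoints of these intervals form the new $\hat g$. The new $\zeta$ is the maximum of $h$ and their widths. This proves correctness.

The $l$th width is at most $(D_{l,h}+4K)h$, where

$$
D_{l,h}=\frac{2\operatorname{val}(\theta)-\operatorname{val}(\theta+he_l)-\operatorname{val}(\theta-he_l)}{h^2}.
$$

The running time is therefore polynomial in $n/\gamma$, $\log(1/\varepsilon)$, and the largest positive $D_{l,h}$ encountered.

*Probabilistic bounds.* Each minor is almost surely a product of at most $d+1$ elimination pivots. Each pivot is one entry minus a function of the other entries, so it has density at most $\phi$. The other quantities in $\gamma(\theta)$ have this density bound as well. Hence

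$$
\Pr[\gamma(\theta)<\gamma_0]\le n^{O(d)}\phi\,\gamma_0^{1/(d+1)} .
$$

Choose an inverse polynomial $\gamma_0$ that makes this at most $\delta/2$. From now on, $\lesssim$ and "small" refer to $\gamma_0/2$. Let $E$ be the event that $\gamma(\theta)\ge\gamma_0$ and the instance is feasible. If $h$ is not small, then $D_{l,h}\le2R/h^2\lesssim1$ on $E$.

Let $h$ be small, and fix all entries of $\theta$ except the $l$th. The values of this entry for which $\gamma(\theta)\ge\gamma_0$ form $n^{O(d)}$ intervals. On the $h$-neighborhood of such an interval $[y_0,y_1]$, Lemma 4 shows that $\operatorname{val}$ is either identically infinite or Lipschitz with constant $\lesssim1$. In the second case, writing $\partial(y)=\operatorname{val}(y)-\operatorname{val}(y-h)$, we have

$$
h^2\int_{y_0}^{y_1}D_{l,h}\,dy=\int_{y_0}^{y_0+h}\partial(y)\,dy-\int_{y_1}^{y_1+h}\partial(y)\,dy\lesssim h^2 .
$$

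Lemma 4 also gives $D_{l,h}\ge-2K_0$. The integral of the positive part of $D_{l,h}$ is therefore $\lesssim1$, and

$$
\mathbb E\big[\max\{D_{l,h},0\}\,\mathbf 1_E\big]\lesssim\phi .
$$

There are $O(n)$ coordinates and $O(\log(n/(\gamma_0\varepsilon)))$ possible steps. By Markov's inequality, outside a further event of probability $\delta/2$, all the relevant $D_{l,h}$ are polynomially bounded. ∎

### 8.6 Unbounded dimension

When $d$ is part of the input, inverse polynomial noise does not even make (10) approximable.

**Proposition 2 (Robust inapproximability).** For every $\eta>0$, a 3SAT formula can be mapped in polynomial time to an instance of (10) on a complete graph, a number $D$, and an inverse polynomial $\nu>0$ with the following property. After any change of the entries of $\theta$ by at most $\nu$, the optimal value is at most $D$ if the formula is satisfiable, and exceeds $|\mathcal V|^{1-\eta}D$ otherwise.

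*Proof.* See Appendix A.

## 9 Conclusions and future works

For vertex variables of fixed dimension, regular data, and subgraphs of bounded treewidth, a perturbed problem is no harder than its discretization on a polynomial grid, up to polynomial factors. This holds even with nonconvex costs and constraints. For Euclidean motion planning through polyhedra in fixed dimension, perturbing the geometry is enough.

Our polynomials have large degree, and the algorithms differ from the solvers used in [17]. We make no claim about the running time of those solvers. We also compute solutions to arbitrary precision rather than as exact algebraic numbers.

Two questions remain. The first is whether Theorems 2 and 3 hold in expectation. The second is whether Theorem 3 extends to a free space described by overlapping obstacles, where one perturbed facet can bound many convex regions.

## A Proof of Proposition 2

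A reduction from 3SAT to the SPP in an acyclic GCS is given in [16, Section 9.2]. We use a geometric construction with repeated clauses.

Let the formula have $k$ variables and $M$ clauses. Repeat the list of clauses $r$ times, and let $T=Mr$ and $w=1/(4T+8)$. We use coordinates $(x,z)\in\mathbb R^k\times\mathbb R$, so $d=k+1$. For $i=0,\dots,T+1$, *layer $i$* is the box

$$
\|x\|_\infty\le1,\qquad |z-iw|\le3w/4 .
$$

The first and last layers are the sets of $\sigma$ and $\tau$, and their centers are $s$ and $t$. For $1\le i\le T$, each literal of the $i$th clause gives one vertex. Its set is the part of layer $i$ where $x_j\ge1/4$ or $x_j\le-1/4$, according to the variable and sign of the literal. Thus $|\mathcal V|=3T+2$.

Multiply all inequalities by $1/2$, and let $\nu=w/(1000d)$. Every perturbed set lies in $[-2,2]^d$. On this cube, the perturbation changes each original slack by at most $w/100$.

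If the formula is satisfiable, encode a satisfying assignment as $x^\star\in\{\pm1/2\}^k$. Move from $s$ to $(x^\star,0)$, then to $(x^\star,(T+1)w)$, and then to $t$. This is feasible after the perturbation and has length at most $D=\sqrt k+2$.

Suppose that the formula is unsatisfiable. When a feasible curve first reaches $z=iw$, it lies in a set of layer $i$. It therefore satisfies a literal of clause $i$ with margin at least $1/5$. In each repetition of the formula, two of these literals are complementary, which forces a length of at least $2/5$. The total length is at least $2r/5$. Taking $r$ to be a sufficiently large fixed power of $2kM$ makes this exceed $|\mathcal V|^{1-\eta}D$. ∎
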